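# On the Best Accuracy of Virtual Outputs Generated by Periodic Signal Injection: Application to the Choice of the Probing Waveform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Injecting a probing signal of small period $\varepsilon$ gives access to the virtual output $L_gh(x)$ of a nonlinear system. The model-free filter of Yi *et al.* reconstructs this output with error $\mathcal O(\varepsilon)$. We determine the best order that any model-free filter can guarantee. We consider single-input single-output control-affine plants with output Lie derivatives bounded up to order $r\ge2$, a bounded Lipschitz nominal input, a fixed piecewise smooth waveform, and noise of amplitude $\delta\le\varepsilon$. Up to constants, the optimal worst-case error is $\varepsilon^{\min\{\kappa,r-1\}}+\delta/\varepsilon$, where $\kappa\ge2$ depends only on the waveform. The largest value of $\kappa$ is exactly $2m$ for $m$ sinusoids, exactly $2+\lfloor\log_2P\rfloor$ for two-level signals with $P$ pulses per period, and $\log_2N+\mathcal O(\log\log N)$ for signals confined to the first $N$ harmonics. The limit for $m$ sinusoids already occurs in stable electromechanical systems with permanent magnets.

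*Keywords:* Signal Injection; Virtual Outputs; Lower Bounds; Iterated Integrals.

## 1. Introduction

A fast periodic signal added to the input of a plant leaves a ripple on its output. The amplitude of this ripple, called the virtual output in [1], often carries information that is otherwise hard to obtain, such as the position of a rotor or of a levitated ball.

Several filters have been proposed to recover it. The sliding-window filter of Combes *et al.* [1] and the gradient filter of Yi, Ortega, Siguerdidjane, Machado and Zhang [2] have error $\mathcal O(\varepsilon)$. For a conventional motor drive filter, the bound obtained in [3] is $\mathcal O(\varepsilon^{1/2})$. The closest later work is by Surroop and co-authors. They carried the averaging expansion one order further [4], and showed that signals modulated by independent carriers can be demodulated to arbitrary order [5, 6]. One might therefore expect that, for smooth plants, longer expansions and better filters give any desired order.

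We show that this fails for the usual probing signals, and we find the exact limit. Each waveform has an order $\kappa$. When $\kappa$ is finite and sufficiently many Lie derivatives are bounded, one filter achieves $\mathcal O(\varepsilon^\kappa)$ in the absence of noise, and no model-free filter does better in the worst case. We then optimize $\kappa$ over three classes of waveforms.

| Waveform | Largest order $\kappa$ |
|---|---|
| $m$ sinusoids, freely chosen harmonics | $2m$ |
| Two levels, $P$ pulses per period | $2+\lfloor\log_2P\rfloor$ |
| Harmonics $1,\dots,N$ only | $\log_2N+\mathcal O(\log\log N)$ |

Thus a sinusoid or a square wave allows one order more than [2], and no more than that. With a two-level signal, each further order requires twice as many switchings.

Two facts drive the analysis. First, over a few periods the output obeys a linear regression on the iterated integrals of the input. Second, the first linear dependence among these integrals can always be realized by a plant with bounded trajectory whose output is zero and whose virtual output is not.

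The regression is the Chen–Fliess expansion [7, 8]. Its use under a short-window excitation condition is close to the observer design of [9]. Our contributions are the matching lower bound and the evaluation of $\kappa$. Related but different questions are the choice of families of inputs that identify bilinear systems [10], and the independence of iterated integrals as random variables [11].

Section 2 states the problem and defines $\kappa$. Section 3 proves the matching bounds, and Section 4 establishes the table. Examples are given in Section 5 and conclusions in Section 6.

**Notation.** A word $w=i_1\cdots i_k$ has letters in $\{0,1\}$ and length $|w|=k$. The empty word is $\emptyset$. We set $g_0=f$, $g_1=g$ and $L_wh=L_{g_{i_1}}\cdots L_{g_{i_k}}h$. The operator $d/dt$ is written $p$. Identities involving discontinuous signals hold almost everywhere. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$, $\delta$ or $t$.

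## 2. Preliminaries

### 2.1. The estimation problem

A *waveform* is a nonzero, 1-periodic, zero-mean, bounded, piecewise $C^\infty$ function $s$. Its zero-mean primitive is $S$. Consider the system

$$\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad u=u_C+s(t/\varepsilon),\tag{1}$$

with smooth $f,g,h$, scalar $u,y$, and any finite state dimension. The measurement is $y+\xi$, where $|\xi|\le\delta$. As in [2], the virtual output is $y_v=L_gh(x)$. Fix an integer $r\ge2$ and a constant $M>0$.

**Assumption 1.** The state is bounded on $[0,\infty)$. The input $u_C$ is $M$-Lipschitz, $|u_C|\le M$, and $|L_wh(x(t))|\le M$ for all $t\ge0$ and $|w|\le r$. ◁

A *filter* is any rule that computes $\hat y_v(t)$ from the past of $u$ and $y+\xi$. It may use $s,\varepsilon,\delta,r,M$, but it does not know the plant. The best guaranteed accuracy is

$$\mathcal E(\varepsilon,\delta):=\inf_{\text{filters}}\ \sup\ \limsup_{t\to\infty}|\hat y_v(t)-y_v(t)|.$$

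The supremum runs over all plants, initial states and nominal inputs satisfying Assumption 1, and all measurable noises with $|\xi|\le\delta$.

### 2.2. Iterated integrals and the order of a waveform

For a bounded signal $v$, define $E_w=E_w[v]$ by

$$E_\emptyset=1,\qquad E_{w0}(\sigma)=\int_0^\sigma E_w,\qquad E_{w1}(\sigma)=\int_0^\sigma vE_w.\tag{2}$$

The vector $X_k[v]:=\operatorname{col}(E_w)_{|w|\le k}$ has $D_k:=2^{k+1}-1$ entries.

Given a waveform $s$, let $V_0$ be the constant functions on $\mathbb R$. Let $V_{k+1}$ consist of all primitives of the functions $a+sb$ with $a,b\in V_k$. By induction, these spaces are nested and $V_k$ is spanned by the entries of $X_k[s]$, whatever lower limit is used in (2). Let $W_k$ be the 1-periodic elements of $V_k$.

A *relation of level* $k$ is a nonzero pair $(a,b)\in V_k^2$ such that

$$a+sb=0.\tag{3}$$

The *order* $\kappa=\kappa(s)$ is the least level of a relation, or $\infty$ if there is none.

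Replacing $s$ by $\alpha+\beta s(\cdot+\vartheta)$, with $\beta\ne0$, only translates the spaces $V_k$ in time. It preserves $\kappa$, and part (i) below also applies to such signals.

**Lemma 1.** For every waveform and every integer $k\ge0$:

(i) The entries of $X_k[s]$ are linearly independent on $\mathbb R$ if and only if $k\le\kappa$. In that case they are independent on every interval of length $k+1$.

(ii) If $k\le\kappa$, then $\dim W_k=2^k$. If also $k\ge1$, each $\varphi\in W_k$ satisfies $\varphi'=a+sb$ with $a,b\in W_{k-1}$.

(iii) If $\kappa<\infty$, there is a relation with $a,b\in W_\kappa$ and $b\ne0$.

(iv) $\kappa\ge2$. ◁

*Proof.* Put $\Delta\varphi=\varphi(\cdot+1)-\varphi$. This operator commutes with differentiation and with multiplication by $s$. Induction gives $\Delta V_0=0$ and $\Delta V_{j+1}\subset V_j$, so $\Delta^{k+1}V_k=0$.

(i) The map $(a,b)\mapsto\int(a+sb)$ takes $V_j^2$ onto $V_{j+1}/\mathbb R$. It is injective exactly when $j<\kappa$. Hence $\dim V_{j+1}\le2\dim V_j+1$, with equality exactly when $j<\kappa$. This gives $\dim V_k=D_k$ if and only if $k\le\kappa$. If $\varphi\in V_k$ vanishes on an interval of length $k+1$, the recurrence $\Delta^{k+1}\varphi=0$ makes it vanish everywhere.

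(ii) Let $j<\kappa$ and $\varphi\in W_{j+1}$, with $\varphi'=a+sb$ and $a,b\in V_j$. Then $\Delta a+s\Delta b=0$, so $\Delta a=\Delta b=0$. Thus $W_{j+1}/\mathbb R$ is isomorphic to the hyperplane $\int_0^1(a+sb)=0$ of $W_j^2$. Consequently $\dim W_{j+1}=2\dim W_j$.

(iii) Apply $\Delta$ repeatedly to a relation of level $\kappa$. The last nonzero pair is a periodic relation. It has $b\neq0$, since $b=0$ would force $a=0$.

(iv) Since $s$ is not constant, $\kappa\ge1$ and $W_1=\operatorname{span}\{1,S\}$. Suppose (3) holds with $a,b$ affine in $S$. Multiplying by $a$ and integrating gives $\int_0^1a^2=-\int_0^1abS'=0$. Hence $a=0$ and $bS'=0$. Writing $b=\beta_0+\beta_1S$, we find that $\beta_0S+\beta_1S^2/2$ is constant. The range of $S$ is a nontrivial interval, so $b=0$. By (iii), $\kappa\ne1$. □

Induction using (ii) also gives the following.

**Fact 1.** If $s$ is a trigonometric polynomial of degree at most $N$ and $k\le\kappa$, then $W_k$ consists of trigonometric polynomials of degree at most $kN$.

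## 3. The Best Accuracy for $y_v$

We first construct a filter, and then the plants that limit every filter.

### 3.1. A regression on iterated integrals

Fix an integer $k$ with $1\le k\le\kappa$, and put $T=k+1$. For $t\ge T\varepsilon$ and $\sigma\in[-T,0]$, let $v_t(\sigma)=u(t+\varepsilon\sigma)$ and $\phi_t=X_k[v_t]$. Define

$$\Phi(t)=\int_{-T}^0\phi_t\phi_t^\top d\sigma,\qquad
\hat\theta(t)=\Phi(t)^{-1}\int_{-T}^0\phi_t(\sigma)\,(y+\xi)(t+\varepsilon\sigma)\,d\sigma,\qquad
\hat y_v=\frac{\hat\theta_1}{\varepsilon}.\tag{4}$$

The entries of $\hat\theta$ are indexed by words, so $\hat\theta_1$ belongs to the word $1$.

**Lemma 2.** There are $\varepsilon_0,C>0$, depending only on $s,k,M$, with the following property. Let $\varepsilon\le\varepsilon_0$. Suppose that on $[t-T\varepsilon,t]$ the input $u_C$ is $M$-Lipschitz, $|u_C|\le M$, and $|L_wh(x)|\le M$ for $|w|=k+1$. Then $\Phi(t)$ is invertible and

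$$|\hat\theta_w(t)-\varepsilon^{|w|}L_wh(x(t))|\le C(\varepsilon^{k+1}+\delta),\qquad |w|\le k.\quad◁$$

*Proof.* The functions $z_w(\sigma)=\varepsilon^{|w|}L_wh(x(t+\varepsilon\sigma))$ satisfy $z_w'=z_{0w}+v_tz_{1w}$. Integrating repeatedly from $0$ gives

$$y(t+\varepsilon\sigma)=\sum_{|w|\le k}z_w(0)E_w[v_t](\sigma)+\rho(\sigma).\tag{5}$$

The remainder is a finite sum of iterated integrals of the $z_w$ with $|w|=k+1$, with bounded weights. Hence $|\rho|\le C\varepsilon^{k+1}$.

By Lemma 1(i), the Gram matrix of $X_k[\alpha+s(\cdot+\vartheta)]$ on $[-T,0]$ is positive definite. On bounded sets of signals, the Gram matrix is Lipschitz for the $L^1$ norm. Translation is continuous in that norm, so the least eigenvalue has a positive minimum over $|\alpha|\le M$ and $\vartheta\in[0,1]$.

The signal $v_t$ is within $MT\varepsilon$ of $u_C(t)+s(\cdot+t/\varepsilon)$. Therefore $\Phi(t)\ge cI$ for small $\varepsilon$. Substituting (5) in (4) proves the claim. □

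### 3.2. A plant that hides its virtual output

**Lemma 3.** Let $\kappa<\infty$, and take $(a,b)$ from Lemma 1(iii). For each $\varepsilon\le1$ there is a bilinear plant of dimension $2^\kappa+1$ which, for $u=s(t/\varepsilon)$, has a periodic solution with

$$y=0,\qquad y_v=\varepsilon^\kappa b(t/\varepsilon).$$

Its coefficients, this solution, and all $L_wh$ along it are bounded uniformly in $\varepsilon$ and $w$. ◁

*Proof.* Let $n=2^\kappa$. Choose a basis $\varphi_1,\dots,\varphi_n$ of $W_\kappa$ by successively extending bases of $W_0,W_1,\dots$. Let $d_i$ be the least index with $\varphi_i\in W_{d_i}$. Add $\varphi_{n+1}=0$, with $d_{n+1}=\kappa+1$. There are constants $A_{ij},B_{ij}$ such that

$$\varphi_i'=\sum_{j:\,d_j<d_i}(A_{ij}+sB_{ij})\varphi_j.$$

For $i\le n$ this follows from Lemma 1(ii). For $i=n+1$, we take the coordinates of $a$ and $b$ and use (3). Consider the plant

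$$\dot x_i=\sum_{j:\,d_j<d_i}\varepsilon^{d_i-d_j-1}(A_{ij}+uB_{ij})x_j,\qquad y=x_{n+1}.\tag{6}$$

It has the solution $x_i^*=\varepsilon^{d_i}\varphi_i(t/\varepsilon)$, along which $y$ and $y_v$ are as stated. No power of $\varepsilon$ in (6) is negative. Each $L_wh$ is therefore a linear form with bounded coefficients, and it vanishes when $|w|>\kappa+1$. □

### 3.3. Matching upper and lower bounds

**Proposition 1.** Let $s$ be a waveform and $k=\min\{\kappa(s),r-1\}$. There are $c,C,\varepsilon_0>0$, depending only on $s,r,M$, such that

$$c\Big(\varepsilon^k+\frac\delta\varepsilon\Big)\le\mathcal E(\varepsilon,\delta)\le C\Big(\varepsilon^k+\frac\delta\varepsilon\Big)$$

whenever $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le\varepsilon$. The filter (4) satisfies the upper bound at every time $t\ge(k+1)\varepsilon$. ◁

*Proof.* The upper bound is Lemma 2 with $w=1$.

For the lower bound, take $u_C=0$ and use the standard two-point argument. Suppose an admissible plant has $|y|\le\delta$ and $\limsup|y_v|\ge e$. The plants with output maps $h$ and $-h$ can both produce the measurement zero, while their virtual outputs are opposite. Hence $\mathcal E\ge e$.

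We give three such plants. In each, $h$ is multiplied by a small constant, independent of $\varepsilon$ and $\delta$, to meet the required bounds.

*Noise.* Take $\dot x=u$, $x=\varepsilon S(t/\varepsilon)$ and $h=\delta x/\varepsilon$. Then $y=\mathcal O(\delta)$ and $y_v=\delta/\varepsilon\le1$. This gives $\mathcal E\ge c\delta/\varepsilon$.

*Waveform.* If $\kappa<\infty$, Lemma 3 gives $\mathcal E\ge c\varepsilon^\kappa$.

*Smoothness.* Choose a nonzero smooth 1-periodic function $\eta$ supported in the open set where $s$ is smooth. Let $n=\lceil1/\varepsilon\rceil$. The plant consists of $\dot x=u$ and a planar state $z$ rotating at angular speed $2\pi/(n\varepsilon)$, with $z(0)=(1,0)$. Set $\vartheta=n\arg z/(2\pi)$ modulo 1, and

$$h=\varepsilon^{r-1}\eta(\vartheta)\big(x-\varepsilon S(\vartheta)\big),$$

cut off smoothly near $z=0$. Along $\vartheta=t/\varepsilon$ and $x=\varepsilon S(t/\varepsilon)$, we have $y=0$ and $y_v=\varepsilon^{r-1}\eta(t/\varepsilon)$.

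The operators $L_f=\varepsilon^{-1}\partial_\vartheta$ and $L_g=\partial_x$ commute. Along this solution,

$$L_f^jh=\mathcal O(\varepsilon^{r-j}),\qquad L_f^jL_gh=\mathcal O(\varepsilon^{r-1-j}),$$

and $L_g^2h$ is identically zero. Assumption 1 holds after scaling, so $\mathcal E\ge c\varepsilon^{r-1}$.

Taking the largest of the three bounds completes the proof. □

The plant (6) is built from integrators. The next result shows that stability does not remove the obstruction. Call a plant *convergent* if, for each bounded input, any two solutions approach each other exponentially.

**Proposition 2.** Let $\kappa<\infty$, and restrict the supremum in $\mathcal E$ to convergent plants. For small $\varepsilon$, the bound $\mathcal E\ge c\varepsilon^\kappa$ still holds in each of these cases:

(a) $s$ is a trigonometric polynomial and $\delta\ge0$;

(b) $s$ is arbitrary and $\delta\ge\varepsilon^J$, for any fixed integer $J>\kappa$. ◁

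*Proof.* In case (a), let $N$ be the degree of $s$, and put

$$Q(p)=\prod_{l=1}^{\kappa N}\Big(1+\frac{p^2}{(2\pi l)^2}\Big),\qquad J=2\kappa N+1.$$

In case (b), put $Q=1$. Define

$$G(p)=\frac{Q(\varepsilon p)}{(p+1)^J},\qquad F(p)=\frac{1-G(p)}p=\sum_{l=1}^J\frac{c_l}{(p+1)^l}.$$

Since $Q(0)=1$ and $\deg Q<J$, this expansion holds with $c_1=1$ and with each $c_l$ polynomial in $\varepsilon$.

Write (6) as $\dot x_i=v_i$, and let $\bar x_i$ be the mean of $x_i^*$. Replace each equation by $x_i=\bar x_i+F(p)[v_i]$, realizing $F$ as a chain of $J$ first-order lags. The new plant is block triangular with constant Hurwitz diagonal blocks, so it is convergent. Its coefficients and periodic solution are bounded uniformly in $\varepsilon$. Since $c_1=1$, its virtual output has the same expression in the $x_j$ as for (6).

For periodic responses,

$$\bar x_i+F(p)[\dot x_i^*]=x_i^*-G(p)[x_i^*-\bar x_i].$$

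In case (a), the last term vanishes by Fact 1. Induction on $d_i$ shows that the periodic solution has $x_i=x_i^*$.

In case (b), $x_i^*-\bar x_i$ is the $J$th derivative of a periodic function of size $\mathcal O(\varepsilon^J)$. The operator $p^J/(p+1)^J$ is bounded on $L^\infty$, so the last term is $\mathcal O(\varepsilon^J)$. The same induction gives $x_i=x_i^*+\mathcal O(\varepsilon^J)$. Thus $y=\mathcal O(\varepsilon^J)$ and $y_v=\varepsilon^\kappa b(t/\varepsilon)+\mathcal O(\varepsilon^J)$.

In both cases, scale $h$ and apply the two-point argument. □

### 3.4. Discussion

**R1** For $r=2$, Assumption 1 implies the bound on $\dot y_v$ assumed in [2]. On this class, the order $\mathcal O(\varepsilon)$ of [2, Proposition 3] is optimal for every waveform. For $r\ge3$, every waveform allows $\mathcal O(\varepsilon^2)$ without noise.

**R2** The trade-off between frequency and noise is discussed in [2, Remark R2]. Proposition 1 settles it for small bounded noise. Up to constants, the best period is $\delta^{1/(k+1)}$ and the best error is $\delta^{k/(k+1)}$.

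**R3** There is no conflict with demodulation to arbitrary order [5, 6], which needs independent carriers. The carriers in (5) become dependent at length $\kappa+1$, and Lemma 3 shows that this dependence involves $y_v$ itself.

**R4** The lower bounds are worst-case statements, and the plants realizing them depend on $\varepsilon$. An observer that knows the model, or enough of its structure, may do better.

## 4. The Order of Multisine, Two-Level and Band-Limited Waveforms

For $r>\kappa$, the exponent in Proposition 1 is determined by the waveform alone. We now ask how large it can be made.

### 4.1. A given number of sinusoids

**Proposition 3.** Every waveform that is a sum of $m$ sinusoids has $\kappa\le2m$. For every $m\ge1$, equality holds for $s(t)=\sum_{i=1}^m\cos(2\pi n_it)$ with suitable integers $n_1<\dots<n_m$. ◁

*Proof.* Let $\omega_i$ be the frequencies, and let $S_j\in W_j$ be the $j$th zero-mean periodic primitive of $s$. The identity $\prod_i(p^2+\omega_i^2)S_{2m}=0$ expresses $s$ as a linear combination of $S_2,S_4,\dots,S_{2m}$. This is a relation of level $2m$.

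For $m=1$, equality follows from Lemma 1(iv). It remains to prove that if $s$ is smooth and $\kappa(s)\ge k$, then $s_n=s+\cos(2\pi n\,\cdot)$ has order at least $k+2$ for all large $n$.

Suppose not. Along a subsequence there are unit vectors $\gamma^n$, converging to a unit vector $\gamma$, with $(\gamma^n)^\top X_{k+2}[s_n]=0$. Regard (2) as a bilinear plant with state $X_{k+2}$ and output $h=(\gamma^n)^\top X_{k+2}$. Its Lie derivatives are

$$L_wh=\sum_{|w'|\le k+2-|w|}\gamma^n_{w'w}E_{w'}[s_n].$$

They are bounded uniformly in $n$ on bounded time intervals.

Fix $t>0$. Apply Lemma 2 for words of length at most two, with the cosine as waveform, $\varepsilon=1/n$, $u_C=s$ and $\delta=0$. The output is zero, so $\hat\theta=0$. Hence $L_wh\to0$ at time $t$ for $|w|\le2$.

Induction on word length, using dominated convergence and the Riemann–Lebesgue lemma, gives $E_{w'}[s_n]\to E_{w'}[s]$ pointwise. Therefore

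$$\sum_{|w'|\le k+2-|w|}\gamma_{w'w}E_{w'}[s](t)=0,\qquad t>0,\quad |w|\le2.$$

Taking $|w|=2$ and using $\kappa(s)\ge k$ shows that $\gamma$ vanishes on all words of length at least two. Letting $t\to0$ shows that it vanishes on the shorter words. This contradicts $|\gamma|=1$. □

### 4.2. A given number of pulses

A two-level waveform is a nonzero multiple of $\chi-\int_0^1\chi$, where $\chi$ equals one on $P$ *pulses* per period and zero on the $P$ *gaps* between them. Up to translation, $\chi$ is described by its list of $2P$ durations, which lies in a simplex.

**Proposition 4.** Every two-level waveform with $P$ pulses per period satisfies

$$\kappa\le2+\lfloor\log_2P\rfloor.$$

Equality holds for almost every list of durations. ◁

*Proof.* In the definitions of $V_j$ and of a relation, we may replace $a+sb$ by $\chi a+(1-\chi)b$. Consequently,

$$\kappa>j\iff\text{no nonzero element of }V_j\text{ vanishes on all pulses or on all gaps.}\tag{7}$$

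Say that the durations have property $\mathrm G_k$ if the means of $X_k[\chi]$ over the gaps in $\mathbb R$ span $\mathbb R^{D_k}$. Define $\Pi_k$ in the same way using pulses. In these definitions we allow intervals of length zero, over which the mean is the point value.

For nonconstant $\chi$, property $\mathrm G_k$ says that $\kappa\ge k$ and that no nonzero $b\in V_k$ has zero mean on every gap. The operator $\Delta$ preserves this vanishing and is nilpotent on $V_k$. It is therefore enough to test $b\in W_k$.

*Step 1. For positive durations, $\kappa\ge k+2$ if and only if both $\mathrm G_k$ and $\Pi_k$ hold.*

Suppose $\kappa\ge k+2$, and let $b\in V_k$ have zero mean on every gap. A primitive of $(1-\chi)b$ then vanishes on all pulses. It belongs to $V_{k+1}$, so it is zero by (7). Thus $b$ vanishes on all gaps, and (7) gives $b=0$. This proves $\mathrm G_k$, and $\Pi_k$ is symmetric.

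Conversely, assume $\mathrm G_k$, and let $\varphi\in V_{k+1}$ vanish on all pulses. Write $\varphi'=\chi a+(1-\chi)b$ with $a,b\in V_k$. The integral of $b$ over each gap is zero, so $b=0$. Hence $\varphi$ is constant on each gap, and continuity gives $\varphi=0$. Property $\Pi_k$ treats functions vanishing on all gaps. Now (7) gives $\kappa\ge k+2$.

*Step 2. The upper bound.*

If $\kappa\ge k+2$, the $P$ gap means define an injective map on $W_k$. By Lemma 1(ii), $P\ge2^k$.

*Step 3. If $P\ge2^k$, almost every list has $\kappa\ge k+2$.*

On each interval, $X_k[\chi]$ is a polynomial in the durations and the time elapsed in that interval. Its mean is therefore a polynomial in the durations, also on the boundary of the simplex. If one list has $\mathrm G_k$, some determinant of these means is a nonzero polynomial on the simplex, and almost every list has $\mathrm G_k$.

Exchanging pulses and gaps permutes the durations cyclically, so almost every list then has $\Pi_k$ too. By Step 1, it suffices to find one list with $\mathrm G_k$, with zero durations allowed.

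We use induction on $k$. For $k=0$, the assertion is Lemma 1(iv). For $k\ge1$, choose a waveform with $2^{k-1}$ pulses and $\kappa\ge k+1$. By Step 1, its gap means are injective on $W_{k-1}$, which has dimension $2^{k-1}$. They are thus independent functionals. Their common kernel $K$ in $W_k$ has dimension $2^k-2^{k-1}=2^{k-1}$.

By (7), no nonzero element of $K$ vanishes on all pulses. We can therefore choose $2^{k-1}$ interior points of the pulses in one period at which evaluation is injective on $K$. Insert a gap of length zero at each point, and further such gaps anywhere until there are $P$. The function $\chi$ is unchanged, and the new list has $\mathrm G_k$. □

### 4.3. A given bandwidth

Let $\mathcal T_N$ be the $2N$-dimensional space of real zero-mean trigonometric polynomials of period 1 and degree at most $N$.

**Proposition 5.** Every nonzero $s\in\mathcal T_N$ satisfies $2^\kappa\le2\kappa N$, and hence

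$$\kappa\le\log_2N+\log_2\log_2(2N)+2.$$

Almost every $s\in\mathcal T_N$ satisfies $\kappa\ge\lfloor\log_2(N+1)\rfloor$. ◁

*Proof.* Proposition 3 gives $\kappa\le2N$. Lemma 1(ii) and Fact 1 give $2^\kappa\le2\kappa N+1$, and parity removes the last term. Thus $\kappa\le\log_2(2N)+\log_2\kappa$. Using $\kappa\le2N$ on the right gives $\kappa\le2\log_2(2N)$. Substituting this in turn proves the upper bound.

The lower bound is a parameter count, in the spirit of [12]. Put $k=\lfloor\log_2(N+1)\rfloor-1$, so that $D_k\le N$. Suppose $\kappa(s)\le k$. After scaling, there is a relation of level $k$ with $b(t_0)=1$ at some rational $t_0$.

Let $X$ be the vector $X_k[s]$ with lower limit $t_0$. Write $a=\alpha^\top X$ and $b=\beta^\top X$, where $\beta_\emptyset=1$. Near $t_0$,

$$s=-\frac{\alpha^\top X}{\beta^\top X},\qquad \dot X_{w0}=X_w,\qquad \dot X_{w1}=sX_w,$$

with $X_\emptyset=1$ and all other entries zero at $t_0$. Repeated differentiation expresses

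$$\big(s(t_0),s'(t_0),\dots,s^{(2N-1)}(t_0)\big)\tag{8}$$

as a fixed polynomial function of the $2D_k-1$ free entries of $(\alpha,\beta)$. Since $2D_k-1<2N$, the image of this function has measure zero.

The space $\mathcal T_N$ is the solution space of a linear differential equation of order $2N$. Hence (8) defines an isomorphism from $\mathcal T_N$ onto $\mathbb R^{2N}$. The waveforms with $\kappa\le k$ therefore lie in a countable union of null sets. □

### 4.4. Discussion

**R5** The logarithm in Proposition 5 is a nonlinear effect. For a linear plant, only the words $0\cdots0$ and $10\cdots0$ contribute to (5). For the input $\alpha+s$, those of length at most $2N$ span the polynomials of degree at most $2N$ together with $S_1,\dots,S_{2N}$. These functions are independent when all $N$ harmonics are present, by a Vandermonde determinant. Keeping only these words in (4) gives the noise-free error $\mathcal O(\varepsilon^{2N})$ for $r>2N$. This agrees with the classical count of spectral lines [13]. Proposition 3 recovers that count for nonlinear plants, but Proposition 5 shows that the highest harmonic must then be at least $4^m/(4m)$.

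**R6** The constants in Proposition 1 depend on the conditioning of $\Phi$. We do not bound their growth with $\kappa$. A waveform of higher order is therefore guaranteed to help only when $\varepsilon$ and the noise are small enough.

## 5. Examples

### 5.1. A voice coil with elastic modes

The limit $\varepsilon^{2m}$ occurs within the electromechanical class of [2] once permanent magnets are included, as in Remark R6 of that paper. Consider a coil with flux $\lambda$, current $y$ and unit resistance, coupled to $m$ modes:

$$\dot\lambda=u-y,\qquad y=\frac1L\Big(\lambda-\sum_{i=1}^m\mu_iq_i\Big),\qquad \ddot q_i=-\nu_i^2q_i+\mu_iy.\tag{9}$$

Here $0<\nu_1<\dots<\nu_m$ are fixed. The virtual output is $y_v=1/L$.

**Proposition 6.** Let $s$ be a sum of $m$ sinusoids. For every small $\varepsilon$, there are two exponentially stable systems (9), with $L,\mu_i^2\in[\frac12,\frac32]$, whose periodic currents under $u=s(t/\varepsilon)$ are identical and whose virtual outputs differ by at least $c\varepsilon^{2m}$. ◁

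*Proof.* The impedance of (9) is

$$Z(p)=1+p\Big(L+\sum_i\frac{\mu_i^2}{p^2+\nu_i^2}\Big).$$

Let $\omega_l$ be the frequencies of $s$. Partial fractions in $p^2$ give

$$\frac{\prod_l(1+\varepsilon^2p^2/\omega_l^2)}{\prod_i(p^2+\nu_i^2)}=\ell+\sum_i\frac{\rho_i}{p^2+\nu_i^2},\qquad \ell=\frac{\varepsilon^{2m}}{\prod_l\omega_l^2},\tag{10}$$

where the $\rho_i$ are polynomials in $\varepsilon$. Choose $L=1\pm\gamma\ell$ and $\mu_i^2=1\pm\gamma\rho_i$, with a small fixed $\gamma>0$.

The two impedances differ by $2\gamma p$ times (10). For small $\varepsilon$, this vanishes at every injected frequency, so the periodic currents agree. The values of $1/L$ differ by at least $2\gamma\ell$.

For $u=0$, the energy $\frac12Ly^2+\frac12\sum_i(\dot q_i^2+\nu_i^2q_i^2)$ has derivative $-y^2$. If $y\equiv0$, then $\sum_i\mu_iq_i$ is constant while each $q_i$ oscillates at its own frequency. This forces $q=0$ and $\lambda=0$. LaSalle's principle and linearity give exponential stability. □

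### 5.2. One pulse and two pulses

For the square wave $s=\pm1$, Proposition 4 gives $\kappa=2$. An explicit plant showing the limit is

$$\dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=2x_2+\Big(\frac{\varepsilon^2}{16}-x_1^2\Big)u,\qquad y=x_3.$$

For $u=s(t/\varepsilon)$ it has the solution

$$x_1=\varepsilon S(t/\varepsilon),\qquad x_2=\frac u2\Big(x_1^2-\frac{\varepsilon^2}{16}\Big),\qquad x_3=0.$$

Indeed, $u^2=1$, and $x_2$ is continuous because $|S|=1/4$ at the switchings. The output is identically zero, whereas $y_v=\varepsilon^2/16-x_1^2$ reaches $\varepsilon^2/16$ twice per period.

Now take two pulses of widths $a_1,a_2$, followed respectively by gaps $b_1,b_2$. Put $d=a_1+a_2$ and $s=\chi-d$. The means of $S$ over the two gaps differ by $(1-d)|a_1-a_2|/2$. Its means over the two pulses differ by $d|b_1-b_2|/2$.

Since $W_1=\operatorname{span}\{1,S\}$, Step 1 in the proof of Proposition 4 gives

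$$\kappa=3\iff a_1\ne a_2\ \text{ and }\ b_1\ne b_2.$$

For $r\ge4$, any such pattern improves the optimal noise-free order from $\varepsilon^2$ to $\varepsilon^3$. With small bounded noise and the best period, it improves $\delta^{2/3}$ to $\delta^{3/4}$.

## 6. Conclusions

Under Assumption 1, the best worst-case order of a model-free virtual output filter is $\min\{\kappa,r-1\}$. The largest $\kappa$ has been found exactly for a given number of sinusoids or pulses, and asymptotically for a given bandwidth. The following questions remain open.

- The bandwidth bounds do not coincide. Order $k\ge2$ requires $N\ge2^{k-1}/k$, while $N=2^k-1$ suffices.
- Among waveforms of a given order and amplitude, it is not known which gives the smallest constant in Proposition 1.
- Our electromechanical lower bound uses permanent magnets. The best order for systems without them, such as the levitated ball of [2], is not determined here.
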